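# Pivotal Convex Calibration Extends to Logarithmically Many Constraints, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Sun and Yurochkin replace a single data-dependent constraint by a convex one whose solution is feasible with limiting probability exactly $1-\alpha$. Their reformulation is *pivotal*: its uncertainty set is fixed in advance. With several constraints it loses this property. We ask whether any convex reformulation can keep it, while retaining the statistical efficiency of the sample average. Let $z_\alpha$ be the $1-\alpha$ quantile of the standard normal distribution. We construct such a reformulation for $K\le z_\alpha^2-1$ constraints, and prove that none exists for $K>2\max\{2,\lfloor z_\alpha^2\rfloor\}$. The threshold is therefore of order $\log(1/\alpha)$, and at the 95% level five constraints are already too many. As a by-product, we find the exact probability level at which a class of Gaussian joint chance constraints becomes convex.

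## 1 Motivation

A trained model often has to meet several requirements at once, such as fairness for several groups, a limit on churn, and a budget. Each is an expected value constraint, and the training problem is

$$
\min_{\theta\in\Theta}\ F(\theta)=\mathbb E f(\theta;Z)\quad\text{subject to}\quad G(\theta)=\mathbb E g(\theta;Z)\le 0. \tag{1.1}
$$

Here $g=(g_1,\dots,g_K)$, and inequalities between vectors or matrices are entrywise. The distribution of $Z$ is known only through IID samples $Z_1,\dots,Z_n$. Throughout, $\alpha\in(0,1/2)$ is fixed and $z=z_\alpha$.

Xue, Sun and Yurochkin [1] replace $G_k(\theta)$ by its supremum over a $\chi^2$-divergence ball of radius $\rho_k/n$ around the empirical distribution. Writing $\theta^\star$ for the solution of (1.1), they show that their estimator satisfies

$$
\sqrt n\,G(\hat\theta_n)\xrightarrow{d}\mathcal N(-t,\Sigma),\qquad \Sigma=\operatorname{Var}g(\theta^\star;Z), \tag{1.2}
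$$

with margins $t_k=\sqrt{\rho_k\Sigma_{kk}}$. For $K=1$ and $\rho_1=z^2$, the method has three attractive properties.

1. **exact:** the true constraint holds with limiting probability $1-\alpha$.
2. **convex:** a convex constraint stays convex.
3. **pivotal:** the admissible reweightings of the sample are fixed before any data are seen.

For $K\ge2$, the radii that give joint probability $1-\alpha$ depend on unknown correlations. The authors note that pivotality is lost, and they suggest estimating the correlations.

This could be an artifact of giving each constraint its own ball. A general uncertainty set can couple the constraints, and so might adapt to their correlations in the way that a single ball adapts to a variance. We show that this works for a number of constraints of order $\log(1/\alpha)$. Beyond that, no uncertainty set of any shape combines the three properties with (1.2).

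Section 2 gives the construction and Section 3 the lower bound. Section 4 draws a consequence for chance constraints, and Section 5 discusses what remains open. Proofs are in the appendices.

### 1.1 Related work

The closest work is [1]. It builds on the calibration of divergence balls by Lam [2] and by Duchi, Glynn and Namkoong [3], and on their use as convex surrogates for a variance penalty [4]. He and Lam [5] study higher-order corrections. Another approach tunes a solution on validation data [6, 7]. These papers analyze particular procedures. We know of no earlier lower bound for exact joint calibration that covers all convex reformulations.

Our construction uses the quantile of a Gaussian maximum, a classical critical value in simultaneous inference [8]. Its convexity is a question about *eventual convexity* of chance constraints, studied by Henrion and Strugarek [9], van Ackooij and Malick [10], and Laguel et al. [11]. The spherical-radial argument in Proposition 2.3 comes from [10, 11]. Their thresholds are sufficient conditions that can deteriorate with the dimension [11, §1.3]. Theorem 3.2 shows that this deterioration is unavoidable.

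Convex safe approximations of chance constraints are developed in [12]. For joint constraints, their quality depends on how the individual constraints are scaled [13]. This freedom of scaling is the main obstacle in our lower bound. Nonconvexity of one natural formulation does not rule out a convex one that scales the constraints differently for each covariance matrix.

## 2 Few expected value constraints

We call problem (1.1) *regular* if it satisfies the following conditions.

1. **smoothness and moments:** $\Theta\subset\mathbb R^d$ is compact and convex, $f$ and $g$ are continuously differentiable in $\theta$, and $\sup_\theta(|f|+|\nabla f|+|g|+|\nabla g|)$ is square integrable.
2. **uniqueness:** the solution $\theta^\star$ is unique and interior to $\Theta$, and the gradients $\nabla G_k(\theta^\star)$ are linearly independent.
3. **strict complementarity:** every entry of the Lagrange multiplier $\lambda^\star$ is positive. In particular, $G(\theta^\star)=0$.

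Let $X(\theta)$ be the $n\times K$ matrix with entries $g_k(\theta;Z_i)$. Let $\hat F$ and $\hat G$ be the sample averages of $f$ and $g$.

**Definition 2.1.** A *pivotal convex reformulation* is a sequence of closed convex cones $C_n\subset\mathbb R^{n\times K}$ that depend only on $(n,K,\alpha)$. Its estimator is a measurable selection

$$
\hat\theta_n\in\operatorname{argmin}\{\hat F(\theta):\theta\in\Theta,\ X(\theta)\in C_n\}. \tag{2.1}
$$

- It is *efficient* if, on every regular problem, (2.1) is feasible with probability tending to one and (1.2) holds with $t=t(\lambda^\star,\Sigma)$. Here $t$ may be any function that is continuous in its first argument.
- It is *exact* if $\mathbb P\{G(\hat\theta_n)\le0\}\to1-\alpha$ on every regular problem with $\Sigma\succ0$.

Convexity of $C_n$ is necessary if affine constraints are always to give a convex feasible set. The cone property says that a common change of units has no effect.

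We call $C_n$ *monotone* if it contains all nonpositive matrices. In that case, convex functions $g_k$ give a convex feasible set. By the bipolar theorem, the monotone reformulations are exactly the robust constraints

$$
\sup_{\pi\in\mathcal U_n}\sum_{i,k}\pi_{ik}\,g_k(\theta;Z_i)\le0, \tag{2.2}
$$

where $\mathcal U_n$ is an arbitrary fixed set of probability vectors on $[n]\times[K]$.

For a *configuration* $v=(v_1,\dots,v_K)$ of vectors in a Euclidean space, and a standard Gaussian vector $\xi$ in that space, define

$$
q_K(v)=\text{the }(1-\alpha)\text{-quantile of }\max_k\langle v_k,\xi\rangle .
$$

This depends only on the Gram matrix $\Sigma$ of $v$, so we also write $q_K(\Sigma)$. We say that *$q_K$ is convex* if it is convex in $v$ in every ambient dimension. It suffices to check dimension $2K$.

Let $\bar Y$ and $\hat\Sigma(Y)$ be the mean and covariance of the empirical distribution of the rows of a matrix $Y$. Our reformulation is

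$$
C_n^\star=\Big\{X:\ \text{some }Y\ge X\text{ satisfies }\ \bar Y+n^{-1/2}q_K(\hat\Sigma(Y))\,\mathbf 1\le0\Big\}. \tag{2.3}
$$

For $K=1$ this is the constraint of [1], as one sees by dualizing the nonnegativity of the sample weights.

**Theorem 2.2.** *If $q_K$ is convex, then $C_n^\star$ is a monotone pivotal convex reformulation. It is efficient with $t=q_K(\Sigma)\mathbf 1$, and it is exact.*

**Proposition 2.3.** *If $m+1\le z^2$, then $q_K$ is convex on $(\mathbb R^m)^K$ for every $K$. If $K+1\le z^2$, then $q_K$ is convex.*

**Corollary 2.4.** *For $K\le z_\alpha^2-1$, there are fixed uncertainty sets $\mathcal U_n$ for which (2.2) is efficient and exact.*

Thus one convex program calibrates all $K$ constraints jointly, whatever their variances and correlations, with no pilot fit and no tuning of radii. See Appendices A and B for the proofs.

## 3 Many expected value constraints

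Definition 2.1 allows far more than (2.3). A reformulation may treat the constraints asymmetrically, and it may divide the risk among them according to both $\Sigma$ and $\lambda^\star$. Our main theorem shows that this freedom gains at most one constraint.

**Theorem 3.1.** *Let $K\ge4$. If an efficient and exact pivotal convex reformulation exists for $K$ constraints, then $q_{K-1}$ is convex. In particular, (2.3) is then such a reformulation for $K-1$ constraints.*

The proof, in Appendix C, uses only the problems

$$
\Theta=[-1,1]^K,\qquad f=\lambda^\top\theta+\tfrac12|\theta|^2,\qquad g=Z-\theta,\qquad Z\sim\mathcal N(0,\Sigma), \tag{3.1}
$$

with $\lambda>0$. These are regular, with $\theta^\star=0$ and $\lambda^\star=\lambda$. They also satisfy all the standing assumptions of [1].

The idea is geometric. In the limit, a reformulation represents each polyhedron of Gaussian measure $1-\alpha$ by assigning a scale to each defining inequality. Convexity and rotation invariance force these scales to be unique up to a common factor. One spare constraint then lets us permute the constraints among the facets without changing their scales. Averaging over permutations removes the scales, and what remains is the gradient inequality for $q_{K-1}$.

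It remains to find where convexity of the quantile fails.

**Theorem 3.2.** *If $m\ge2$ and $m+1>z^2$, then $q_{2m}$ is not convex on $(\mathbb R^m)^{2m}$.*

The example, in Appendix D, is a nearly flat pyramid whose tip is gradually cut off. Repeating a vector shows that $q_K$ is then nonconvex for every $K\ge 2m$. Taking $m=\max\{2,\lfloor z^2\rfloor\}$ and applying Theorem 3.1 gives the lower bound.

**Corollary 3.3.** *If $K>2\max\{2,\lfloor z_\alpha^2\rfloor\}$, then no pivotal convex reformulation is both efficient and exact.*

Since $z_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\to0$, the largest attainable $K$ lies between $(2+o(1))\log(1/\alpha)$ and $(4+o(1))\log(1/\alpha)$. At common levels the bounds are as follows.

| $1-\alpha$ | 0.95 | 0.975 | 0.99 | 0.995 | 0.999 |
|---|---|---|---|---|---|
| possible for $K\le$ | 1 | 2 | 4 | 5 | 8 |
| impossible for $K\ge$ | 5 | 7 | 11 | 13 | 19 |

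When the margins do not depend on the objective, as in [1], exactness cannot even be approached unless they become unbounded.

**Corollary 3.4.** *Let $K$ be as in Corollary 3.3 and let $L<\infty$. There is $\delta=\delta(K,\alpha,L)>0$ with the following property. If an efficient pivotal convex reformulation has margins $t=t(\Sigma)$ with $|t(\Sigma)|\le L\sqrt{\operatorname{tr}\Sigma}$, then on some problem (3.1) with $\Sigma\succ0$ its limiting probability of feasibility differs from $1-\alpha$ by more than $\delta$.*

## 4 Application to joint chance constraints

Let $\xi\sim\mathcal N(0,I_m)$, and consider the feasible set

$$
\mathcal M=\{V\in\mathbb R^{K\times m}:\ \mathbb P(V\xi\le\mathbf 1)\ge1-\alpha\}.
$$

This is the unit sublevel set of the nonnegative, positively homogeneous function $q_K$ on $(\mathbb R^m)^K$. It is therefore convex exactly when that function is. Proposition 2.3 and Theorem 3.2 give a sharp threshold.

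**Corollary 4.1.** *Let $m\ge2$, $K\ge2m$ and $\alpha\in(0,1/2)$. Then $\mathcal M$ is convex if and only if $1-\alpha\ge\Phi(\sqrt{m+1})$, where $\Phi$ is the standard normal distribution function.*

So the level supplied by the spherical-radial argument cannot be improved for this class. In particular, no fixed level below one guarantees convexity in all dimensions.

## 5 Summary and discussion

Exactness, convexity, pivotality and the limit law (1.2) are compatible for a number of constraints of order $\log(1/\alpha)$, and for no more. Past this point one must give something up. One can accept a conservative guarantee, solve a nonconvex program, or estimate the correlations as suggested in [1]. One can also give each constraint its own block of $n/K$ samples, which removes the correlations but multiplies the variances by $K$.

Two questions remain open. First, our explicit bounds differ by a factor of about two. Theorems 2.2 and 3.1 reduce this gap, up to one constraint, to deciding when $q_K$ is convex. Second, Corollary 3.4 is proved by compactness and gives no rate. The nonconvexity in our example is small, so we do not claim that a large calibration error is unavoidable just above the threshold.

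## A Preliminaries and proof of Proposition 2.3

Write
$$p(v,t)=\mathbb P\{\langle v_k,\xi\rangle\le t_k\text{ for all }k\}.$$
A configuration is *independent* if its vectors are linearly independent. Linear maps act on a configuration vector by vector. We use five facts.

**(F1)** The function $p$ is upper semicontinuous. It is continuous wherever no pair $(v_k,t_k)$ equals $(0,0)$. These follow from Fatou's lemma and dominated convergence.

**(F2)** If $p(v,t)\ge1-\alpha$, then $t_k\ge z|v_k|$ for every $k$.

**(F3)** For $v\ne0$, the map $s\mapsto p(v,s\mathbf 1)$ increases continuously and strictly on $[0,\infty)$, from at most $1/2$ towards $1$. So $q_K(v)$ is the unique positive root of $p(v,s\mathbf 1)=1-\alpha$. It follows that $q_K$ is continuous and positively homogeneous.

**(F4)** Marginals of log-concave functions are log-concave [14]. In particular, $p(v,\cdot)$ is log-concave.

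**(F5)** For $\Sigma\succ0$, the function $\mathbb P\{\mathcal N(0,\Sigma)\le t\}$ is smooth in $(\Sigma,t)$, with positive derivative in each $t_k$. Its derivative in an off-diagonal parameter $\Sigma_{kl}=\Sigma_{lk}$ equals its mixed derivative in $t_k,t_l$ [15], which is strictly positive. By the implicit function theorem, $q_K$ is smooth at independent configurations.

In $\mathbb R^m$, write $\xi=R\omega$, where $R\sim\chi_m$ and $\omega$ is independent of $R$ and uniform on the sphere. Set $\Psi(r)=\mathbb P\{Rr>1\}$. Then

$$
1-p(v,\mathbf 1)=\mathbb E\,\Psi\big(\max_k\langle v_k,\omega\rangle\big). \tag{A.1}
$$

The function $\Psi$ is smooth on $\mathbb R$ and vanishes for $r\le0$. For $r>0$ and a constant $\kappa_m>0$,

$$
\Psi'(r)=\kappa_m r^{-m-1}e^{-1/(2r^2)},\qquad
\Psi''(r)=\kappa_m r^{-m-4}\big(1-(m+1)r^2\big)e^{-1/(2r^2)}. \tag{A.2}
$$

Suppose $m+1\le z^2$. Then $\Psi$ is convex and nondecreasing on $(-\infty,1/z]$. By (F2) and (A.1),

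$$
\{q_K\le1\}=\Big\{v:\ \max_k|v_k|\le1/z,\ \ \mathbb E\Psi\big(\max_k\langle v_k,\omega\rangle\big)\le\alpha\Big\},
$$

and this set is convex. Homogeneity gives the first claim of the proposition. The second follows from the first, with $m=K$, and the next lemma.

**Lemma A.1.** *If $q_K$ is convex on $(\mathbb R^K)^K$, then it is convex in every dimension, and $\Sigma'\preceq\Sigma$ implies $q_K(\Sigma')\le q_K(\Sigma)$.*

*Proof.* Realize $\Sigma$ and $\Sigma'$ by configurations $v$ and $v'$ in $\mathbb R^K$. Since $\Sigma'\preceq\Sigma$, the assignment $v_k\mapsto v_k'$ extends to a linear contraction of $\mathbb R^K$. By the singular value decomposition, a contraction is a convex combination of orthogonal maps. Convexity and orthogonal invariance give $q_K(v')\le q_K(v)$.

Now let $v,v'$ be configurations in any dimension at least $K$. Let $\Pi$ be the orthogonal projection onto a $K$-dimensional subspace containing every $v_k+v'_k$. Then
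$$q_K(v+v')=q_K(\Pi v+\Pi v')\le q_K(\Pi v)+q_K(\Pi v')\le q_K(v)+q_K(v').\qquad\square$$

## B Proof of Theorem 2.2

**The cone.** The quantity $q_K(\hat\Sigma(Y))$ is $q_K$ evaluated at the centered columns of $Y/\sqrt n$, so it is sublinear in $Y$. Hence $C_n^\star$ is a convex cone, and it is monotone by construction. It is closed because $Y\ge X$ and $\bar Y\le0$ keep $Y$ bounded when $X$ is bounded.

**Consistency.** By the uniform law of large numbers, $\hat F$, $\hat G$, their gradients and $\hat\Sigma(X(\theta))$ converge uniformly on $\Theta$, almost surely, to their continuous population versions.

Let $J$ be a $d\times K$ right inverse of the Jacobian of $G$ at $\theta^\star$. The KKT conditions give $J^\top\nabla F(\theta^\star)=-\lambda^\star$. For small fixed $\epsilon>0$, we have $G(\theta^\star-\epsilon J\mathbf 1)<0$, so this point is eventually feasible for (2.1), with $Y=X$. Every feasible point satisfies $\hat G\le0$. Letting $\epsilon\downarrow0$, we see that every limit point of $\hat\theta_n$ solves (1.1). Thus $\hat\theta_n\to\theta^\star$.

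Put $r=-\sqrt n\,\hat G(\hat\theta_n)$ and $q_0=q_K(\Sigma)$. Then $r\ge0$ and $r/\sqrt n\to0$. We show that $r\to q_0\mathbf 1$ in probability.

**Upper bound on $r$.** Fix $\epsilon>0$, and set
$$\eta=q_0+\epsilon(1+|r|),\qquad\theta'=\hat\theta_n+n^{-1/2}J(r-\eta\mathbf 1).$$
Then $\theta'\to\theta^\star$. Uniform convergence of the gradients gives

$$
\begin{aligned}
\sqrt n\,\hat G(\theta')&=-\eta\mathbf 1+o_P(1+|r|),\\
\sqrt n\,\{\hat F(\theta')-\hat F(\hat\theta_n)\}&=-\lambda^{\star\top}(r-\eta\mathbf 1)+o_P(1+|r|).
\end{aligned}
$$

Since $q_K(\hat\Sigma(X(\theta')))\to q_0$, the first line shows that $\theta'$ is feasible with probability tending to one. On that event the second line is nonnegative. As $\epsilon$ is arbitrary,
$$\lambda^{\star\top}(r-q_0\mathbf 1)\le o_P(1+|r|).$$
Because $r\ge0$ and $\lambda^\star>0$, we obtain

$$
r=O_P(1),\qquad\lambda^{\star\top}(r-q_0\mathbf 1)\le o_P(1). \tag{B.1}
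$$

**Lower bound on $r$.** Let $X=X(\hat\theta_n)$, and let $Y=X+S$, with $S\ge0$, be as in (2.3). Then
$$r\ge\sqrt n\,\bar S+q_K(\hat\Sigma(Y))\mathbf 1 ,$$
so $\bar S=O_P(n^{-1/2})$. The square integrable envelope gives $\max_{i,k}|X_{ik}|=o_P(\sqrt n)$. The empirical covariance between column $k$ of $X$ and column $l$ of $S$ therefore has absolute value at most $2\bar S_l\max_i|X_{ik}|=o_P(1)$.

Since $\hat\Sigma(S)\succeq0$, it follows that $\hat\Sigma(X)\preceq\hat\Sigma(Y)+\epsilon_nI$ for some $0\le\epsilon_n=o_P(1)$. Apply Lemma A.1, and then subadditivity to two mutually orthogonal configurations:
$$q_K(\hat\Sigma(X))\le q_K(\hat\Sigma(Y))+\sqrt{\epsilon_n}\,q_K(I).$$
Hence $r\ge(q_0-o_P(1))\mathbf 1$. Together with (B.1), this gives $r\to q_0\mathbf 1$ in probability.

**The limit law.** The functions $g(\theta;\cdot)$ are Lipschitz in $\theta$ with a square integrable constant. They form a Donsker class, and their empirical process is asymptotically equicontinuous [16, Example 19.7 and Lemma 19.24]. Therefore
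$$\sqrt n\,G(\hat\theta_n)=-r-\sqrt n(\hat G-G)(\theta^\star)+o_P(1)\xrightarrow{d}\mathcal N(-q_0\mathbf 1,\Sigma).$$
For $\Sigma\ne0$, the limit gives mass $1-\alpha$ to the nonpositive orthant and no mass to its boundary. This proves exactness. $\square$

## C Proof of Theorem 3.1

Let $H=\mathbb R^{2K}$. For $v\in H^K$ and $\lambda>0$, write $t^\lambda(v)=t(\lambda,\operatorname{Gram}v)$ for the margins of the given reformulation.

### C.1 Passing to the limit

Take IID standard Gaussian vectors $\xi_i\in H$. Couple all the problems (3.1) by setting $Z_i=(\langle v_k,\xi_i\rangle)_k$, and call the resulting estimators $\hat\theta_n^\lambda(v)$. Since $G(\theta)=-\theta$, efficiency gives
$$\sqrt n\,\hat\theta_n^\lambda(v)\xrightarrow{d}\mathcal N(t^\lambda(v),\operatorname{Gram}v).$$

Let $a,b\ge0$ and $\lambda,\mu,\nu>0$. Because $C_n$ is a convex cone, the point $a\hat\theta_n^\mu(v)+b\hat\theta_n^\nu(v')$ is feasible for the problem with configuration $av+bv'$, with probability tending to one. Comparing objective values gives
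$$\lambda^\top\hat\theta_n^\lambda(av+bv')\le\lambda^\top\{a\hat\theta_n^\mu(v)+b\hat\theta_n^\nu(v')\}+O_P(1/n).$$
Multiply by $\sqrt n$. By tightness, the three rescaled estimators converge jointly along a subsequence. The inequality holds almost surely for their limits, which have Gaussian marginals. Taking expectations of these limits gives

$$
\lambda^\top t^\lambda(av+bv')\le\lambda^\top\{a\,t^\mu(v)+b\,t^\nu(v')\}. \tag{C.1}
$$

Exactness gives

$$
p(v,t^\lambda(v))=1-\alpha\quad\text{for independent }v. \tag{C.2}
$$

From here on we use only (C.1), (C.2), continuity in $\lambda$, and the fact that $t^\lambda(v)$ depends on $v$ through its Gram matrix.

By (C.1), the finite function $h^\lambda(v)=\lambda^\top t^\lambda(v)$ is sublinear, hence continuous. Define
$$\mathcal C=\{(v,t)\in H^K\times\mathbb R^K:\ \lambda^\top t\ge h^\lambda(v)\text{ for all }\lambda>0\}.$$
This is a closed convex cone, invariant under orthogonal maps of $H$. By (C.1), it contains every pair $(v,t^\mu(v))$.

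**Lemma C.1.** *Every $(v,t)\in\mathcal C$ satisfies $p(v,t)\ge1-\alpha$. Each map $t^\lambda$ is continuous and positively homogeneous.*

*Proof.* First let $v$ be independent. The set $V=\{s:p(v,s)\ge1-\alpha\}$ is closed, convex, upward closed and contained in $\mathbb R_+^K$. If $t\notin V$, separation gives $\lambda\ge0$ with $\lambda^\top t<\inf_{s\in V}\lambda^\top s$. Since $V\subset\mathbb R_+^K$, we may perturb $\lambda$ to be strictly positive. By (C.2), the infimum is at most $h^\lambda(v)$, so $(v,t)\notin\mathcal C$.

For a general $(v,t)\in\mathcal C$, add $\epsilon(v',t^\lambda(v'))$ with $v'$ independent. The configuration $v+\epsilon v'$ is independent for all but finitely many $\epsilon$. Let $\epsilon\downarrow0$ and use (F1).

Next, suppose $(v,t)\in\mathcal C$ and $\lambda^\top t=h^\lambda(v)$. For $u\in\mathbb R^K$ and small $\epsilon>0$, put $\mu=\lambda+\epsilon u$. Then
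$$\mu^\top(t-t^\mu(v))\ge0\ge\lambda^\top(t-t^\mu(v)),$$
so $u^\top(t-t^\mu(v))\ge0$. Let $\epsilon\downarrow0$. Since $u$ is arbitrary, $t=t^\lambda(v)$.

This characterization of $t^\lambda(v)$ gives homogeneity. It also gives continuity, because $\mathcal C$ is closed, and $t^\lambda$ is locally bounded by $t^\lambda\ge0$ and $\lambda^\top t^\lambda=h^\lambda$. $\square$

**Lemma C.2.** *For every $u\ne0$, all entries of $t^\lambda(u)$ are positive, and $p(u,t^\lambda(u))=1-\alpha$.*

*Proof.* By continuity and (F1), equation (C.2) extends to every $v$ for which no pair $(v_k,t_k^\lambda(v))$ is zero. So it suffices to prove positivity.

Let $s=t^\lambda(u)$, and suppose that $S=\{k:s_k=0\}$ is nonempty. By (F2), $u_k=0$ for $k\in S$. Put
$$A=\{x:\langle u_k,x\rangle\le s_k\text{ for all }k\},\qquad a=\mathbb P\{\xi\in A\}.$$
Choose $j$ with $u_j\ne0$. Let $e=\pm u_j/|u_j|$ and $W=\langle e,\xi\rangle$, with the sign chosen so that

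$$
\mathbb P\{\xi\in A\mid W>0\}\le a. \tag{C.3}
$$

Set $u^\epsilon=(u_k+\epsilon e)_k$ and $s^\epsilon=t^\lambda(u^\epsilon)$, so that $s^\epsilon\to s$. For small $\epsilon>0$ no vector of $u^\epsilon$ vanishes, and hence $p(u^\epsilon,s^\epsilon)=1-\alpha$. The inequalities indexed by $S$ together say that
$$W\le\tau_\epsilon:=\min_{k\in S}s_k^\epsilon/\epsilon,$$
and $\tau_\epsilon\ge z$. Along a subsequence, $\tau_\epsilon\to\tau\in[z,\infty]$. Passing to the limit gives

$$
\mathbb P\{\xi\in A,\ W\le\tau\}=1-\alpha. \tag{C.4}
$$

Choose an orthogonal map $O$ with $Oe$ perpendicular to every $u_k$. For $R>0$, the pair $(Ru+Ou^\epsilon,Rs+s^\epsilon)$ lies in $\mathcal C$. Apply Lemma C.1 and let $R\to\infty$. Since $\langle Oe,\xi\rangle$ is independent of the event $\{\xi\in A\}$, we obtain
$$a\,\Phi(\tau_\epsilon)\ge1-\alpha.$$
In particular $a>1-\alpha$, so $\tau<\infty$ by (C.4). Letting $\epsilon\to0$ and comparing with (C.4) gives

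$$
\mathbb P\{\xi\in A\mid W>\tau\}\ge a. \tag{C.5}
$$

The function $\psi(x)=\mathbb P\{\xi\in A\mid W=x\}$ is log-concave by (F4). It vanishes on a half-line because $e$ is parallel to $u_j$. By (C.3) and (C.5), its Gaussian averages over $(-\infty,0]$, $(0,\tau]$ and $(\tau,\infty)$ are respectively at least $a$, at most $a$ and at least $a$.

So both outer intervals contain a point where $\psi\ge a$. One of them contains a half-line on which $\psi=0$, and must therefore contain a point where $\psi>a$. Log-concavity now gives $\psi>a$ on $(0,\tau)$, a contradiction. $\square$

### C.2 Each polyhedron has a unique scaling

Call a configuration $w$, of any length, *tight* if none of its vectors is zero and $p(w,\mathbf 1)=1-\alpha$. For a vector of scalars $c$, write $cw=(c_kw_k)_k$.

**Lemma C.3.** *For every tight $w\in H^K$ and every $\lambda>0$, there is $c>0$ with $t^\lambda(cw)=c$.*

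*Proof.* By Lemmas C.1 and C.2, the map $c\mapsto t^\lambda(cw)/\mathbf 1^\top t^\lambda(cw)$ sends the probability simplex continuously into its relative interior. Brouwer's theorem gives $c>0$ and $\kappa>0$ with $t^\lambda(cw)=\kappa c$. Then
$$1-\alpha=p(cw,\kappa c)=p(w,\kappa\mathbf 1),$$
so $\kappa=1$ by (F3). $\square$

**Lemma C.4.** *Let $I\subset[K]$, and let $(w_k)_{k\in I}$ be independent and tight. Suppose $(v,t),(v',t')\in\mathcal C$ satisfy $t,t'>0$ and $v_k/t_k=v_k'/t_k'=w_k$ for $k\in I$. Then $t$ and $t'$ are proportional on $I$.*

*Proof.* Put $r_i=t_i/(t_i+t_i')$, and fix distinct $k,l\in I$. By linear independence, there is a skew-symmetric map $\Omega$ with $\langle\Omega w_k,w_l\rangle=1$, and with $\langle\Omega w_i,w_j\rangle=0$ whenever $i,j\in I$ and $\{i,j\}\ne\{k,l\}$.

For every real $\epsilon$, the pair $(e^{\epsilon\Omega}v+v',t+t')$ lies in $\mathcal C$. Drop the inequalities outside $I$ and normalize the rest. By Lemma C.1, the configuration
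$$w_i(\epsilon)=r_ie^{\epsilon\Omega}w_i+(1-r_i)w_i,\qquad i\in I,$$
satisfies $p(w(\epsilon),\mathbf 1)\ge1-\alpha$. Equality holds at $\epsilon=0$, so the derivative of this probability vanishes there. On the other hand,
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\langle w_i(\epsilon),w_j(\epsilon)\rangle=(r_i-r_j)\langle\Omega w_i,w_j\rangle .$$
By (F5), the derivative of the probability is a positive multiple of $r_k-r_l$. Hence $r_k=r_l$. $\square$

**Lemma C.5.** *The map $t^\lambda$ does not depend on $\lambda$. Denoting it by $T$, each coordinate $T_k$ is sublinear.*

*Proof.* Let $v$ be independent and $c=t^\mu(v)$. Then $w=(v_k/c_k)_k$ is independent and tight. Lemma C.3 gives $c'>0$ with $t^\lambda(c'w)=c'$, and Lemma C.4 shows that $c'$ is proportional to $c$. By homogeneity, $t^\lambda(v)=c=t^\mu(v)$. Continuity extends this to all $v$. Finally, let $\lambda$ tend to a coordinate vector in (C.1). $\square$

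### C.3 Permuting the constraints among the facets

Put $m=K-1\ge3$. For $w\in H^m$ and a surjection $\sigma:[K]\to[m]$, write $w^\sigma=(w_{\sigma(k)})_{k\in[K]}$.

**Lemma C.6.** *For every independent and tight $w\in H^m$, there is one vector $c>0$ such that $T(cw^\sigma)=c$ for all surjections $\sigma$.*

*Proof.* Lemma C.3 gives $c^\sigma>0$ with $T(c^\sigma w^\sigma)=c^\sigma$. There are two subsets of $[K]$ that $\sigma$ maps bijectively onto $[m]$. They overlap and cover $[K]$, so Lemma C.4 shows that $c^\sigma$ is unique up to a positive factor.

Call an index $k$ *spare* for $\sigma$ if $\sigma$ is bijective on $[K]\setminus\{k\}$. Fix such a $k$. For $j\in[m]$, let $\sigma_j$ agree with $\sigma$ off $k$ and send $k$ to $j$. By Lemma C.4, we can scale the vectors $c^{\sigma_j}$ so that they agree off $k$. Let $b_j$ be their $k$th entries. We claim that the $b_j$ are all equal.

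The configurations $v^j=c^{\sigma_j}w^{\sigma_j}$ agree off $k$, and satisfy $v^j_k=b_jw_j$ and $T_k(v^j)=b_j$. Let $\bar v$ and $\bar c$ be the averages of $v^j$ and $c^{\sigma_j}$ over $j$. Sublinearity gives $T(\bar v)\le\bar c$. Hence the polyhedron defined by $(\bar v,T(\bar v))$ is contained in
$$A=\{x:\langle w_j,x\rangle\le1\text{ for all }j\},$$
which has Gaussian measure $1-\alpha$.

If $T_k(\bar v)<\bar c_k$, then for small $\epsilon>0$ that polyhedron would miss the nonempty open set
$$\{x:1-\epsilon<\langle w_j,x\rangle<1\text{ for all }j\}\subset A.$$
This contradicts Lemma C.1. Therefore

$$
T_k(\bar v)=\frac1m\sum_jT_k(v^j). \tag{C.6}
$$

Since $T_k$ is finite and sublinear, there is a linear functional $\ell(v)=\sum_i\langle y_i,v_i\rangle$ with $\ell\le T_k$ and $\ell(\bar v)=T_k(\bar v)$. By (C.6), $\ell(v^j)=T_k(v^j)$ for every $j$. For any skew-symmetric $\Omega$, orthogonal invariance gives
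$$\ell(e^{\epsilon\Omega}v^j)\le T_k(v^j)=\ell(v^j)\quad\text{for all real }\epsilon,$$
so $\ell(\Omega v^j)=0$. Subtracting two such identities gives
$$\langle y_k,\Omega(b_1w_1-b_jw_j)\rangle=0\quad\text{for all skew-symmetric }\Omega.$$
Thus $y_k$ is a multiple of $b_1w_1-b_jw_j$ for both $j=2$ and $j=3$. These two vectors are linearly independent, so $y_k=0$. Hence $b_j=\ell(v^j)$ does not depend on $j$, as claimed.

We have shown that reassigning a spare index preserves $c^\sigma$ up to scale. It remains to check that such moves connect all surjections. Regard the $K$ indices as occupying $m$ slots and one spare slot. After the spare index is sent to $j$, the previous occupant of slot $j$ is spare. This exchanges the spare slot with slot $j$, and these transpositions generate the symmetric group. $\square$

### C.4 Completing the proof

Let $w,w'\in H^m$ be independent and tight, with vectors $c,c'$ from Lemma C.6. Put $r_k=c'_k/c_k$. Given a permutation $\pi$ of $[m]$, choose a surjection $\sigma$ with $\sigma(\pi(j))=j$ for all $j\in[m]$. For $s\ge0$,
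$$(cw^\sigma+s\,c'w'^{\sigma},\ c+sc')\in\mathcal C .$$
Drop the $K$th inequality and normalize the others. Lemma C.1 gives

$$
q_m\Big(\Big(w_j+\frac{s\,r_{\pi(j)}}{1+s\,r_{\pi(j)}}(w_j'-w_j)\Big)_{j\in[m]}\Big)\le1=q_m(w).
$$

Differentiating at $s=0$, which (F5) permits, yields
$$\sum_jr_{\pi(j)}\langle\nabla_jq_m(w),w_j'-w_j\rangle\le0.$$
Average over $\pi$. Every coefficient becomes the same positive number, so $\langle\nabla q_m(w),w'-w\rangle\le0$. Euler's identity gives $\langle\nabla q_m(w),w\rangle=1$, and hence
$$\langle\nabla q_m(w),w'\rangle\le q_m(w').$$
By homogeneity and density, this inequality holds for all $w'\in H^m$.

If $v+v'$ is independent, take $w=(v+v')/q_m(v+v')$. Then
$$q_m(v+v')=\langle\nabla q_m(w),v+v'\rangle\le q_m(v)+q_m(v').$$
Continuity removes the independence condition. Since $\dim H\ge2m$, the function $q_m=q_{K-1}$ is convex. The last assertion of the theorem follows from Theorem 2.2. $\square$

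## D Proof of Theorem 3.2

Write points of $\mathbb R^m$ as $x=(x_0,y)$ with $y\in\mathbb R^{m-1}$. Let $u_1,\dots,u_m$ be the vertices of a simplex in $\mathbb R^{m-1}$ with the origin in its interior. Then $N(y)=\max_j\langle u_j,y\rangle$ satisfies $N(y)\ge c|y|$ for some $c>0$.

For $\delta>0$, put $a_0=(1+\delta^2,0)$ and $a_j=(1,\delta u_j)$. Consider the line segment of configurations
$$v(s)=\big(a_1,\dots,a_m,\ (1-s)a_1+sa_0,\dots,(1-s)a_m+sa_0\big),\qquad 0\le s\le1.$$
The maximum of the corresponding linear forms is $M+sD$, where
$$M(x)=x_0+\delta N(y),\qquad D(x)=\delta\,(\delta x_0-N(y))_+ .$$

From now on $M$ and $D$ are evaluated at a uniform point $\omega$ of the sphere. By (A.1), the function $Q(s)=q_{2m}(v(s))$ solves
$$\mathbb E\,\Psi(B_s)=\alpha,\qquad B_s=\frac{M+sD}{Q(s)}.$$
Write $B=B_0$. Since $\mathbb E[\Psi'(B)B]>0$, the implicit function theorem extends $Q$ smoothly to a neighborhood of $0$.

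Let dots denote derivatives in $s$ at $0$, and write $Q=Q(0)$. Differentiating $Q(s)B_s=M+sD$ gives
$$\dot QB+Q\dot B=D,\qquad \ddot QB+2\dot Q\dot B+Q\ddot B=0 .$$
Differentiating $\mathbb E\Psi(B_s)=\alpha$ gives
$$\mathbb E[\Psi'(B)\dot B]=0,\qquad\mathbb E[\Psi''(B)\dot B^2+\Psi'(B)\ddot B]=0 .$$
Combining these identities, we find

$$
\dot Q=\frac{\mathbb E[\Psi'(B)D]}{\mathbb E[\Psi'(B)B]},\qquad
\ddot Q=\frac{\mathbb E[\Psi''(B)(D-\dot QB)^2]}{Q\,\mathbb E[\Psi'(B)B]}. \tag{D.1}
$$

Now let $\delta\downarrow0$. Then $Q\to z$, and $B\to\omega_0/z$ uniformly. The denominators in (D.1) have positive limits, and $\dot Q=O(\mathbb ED)$.

The set $\{D>0\}$ is a neighborhood of the pole $(1,0)$ on the sphere, and it shrinks to that pole. Its probability tends to zero because $m\ge2$. By the Cauchy–Schwarz inequality,
$$(\mathbb ED)^2\le\mathbb P\{D>0\}\,\mathbb ED^2=o(\mathbb ED^2).$$
The numerator of $\ddot Q$ is therefore
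$$\mathbb E[\Psi''(B)D^2]+O\big((\mathbb ED)^2\big)=\big(\Psi''(1/z)+o(1)\big)\,\mathbb ED^2 .$$
Here $\mathbb ED^2>0$, and $\Psi''(1/z)<0$ by (A.2), since $m+1>z^2$. So $\ddot Q<0$ for small $\delta$, and $q_{2m}$ is not convex along the segment. $\square$

## E Proof of Corollary 3.4

Suppose that no such $\delta$ exists. Then there are efficient reformulations whose margins $t^{(j)}$ obey the stated bound and satisfy
$$|p(v,t^{(j)}(v))-(1-\alpha)|\le1/j\quad\text{for all independent }v\in H^K.$$

The derivation of (C.1) did not use exactness. Since $t^{(j)}$ does not depend on $\lambda$, it shows that every coordinate of $t^{(j)}$ is sublinear. The bound $|t^{(j)}(v)|\le L(\sum_k|v_k|^2)^{1/2}$ then makes every coordinate $L$-Lipschitz.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit depends only on the Gram matrix and satisfies (C.1) and (C.2). The rest of Appendix C applies to it and shows that $q_{K-1}$ is convex. This contradicts Theorem 3.2. $\square$
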